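\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,algpseudocode,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Acceleration by Componentwise Learning Rates]{Accelerating the Parallel Subgradient Algorithm by Componentwise Learning Rates Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parallel subgradient algorithm minimizes a sum of convex functions by moving along the current subgradient of each summand.
Hishinuma and Iiduka proposed letting each summand choose its own learning rate at run-time, and they left open whether this can improve the order of convergence.
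This paper shows that it can for losses of linear predictors, such as the hinge loss and the absolute error.
We give a line search in which each summand uses only its own data and two stored real numbers.
With it, the last iterate has error at most $\eps$ after $O(\eps^{-1}\log\eps^{-1})$ iterations for Lipschitz losses, and after $O(\eps^{-1/2}\log\eps^{-1})$ iterations for smooth losses and for support vector machines.
Up to the logarithm, these are the dimension-free bounds of Nesterov's accelerated methods, although every step uses only current subgradients with nonnegative learning rates.
We also determine two limits for Lipschitz losses.
First, if the learning rates within each iteration have a bounded ratio, then $\Omega(\eps^{-2})$ iterations are necessary even in the plane, however the rates are chosen.
Second, without this restriction, the best possible learning rates need $\Theta(\eps^{-2/3})$ iterations in the worst case.
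\end{abstract}
\maketitle

\section{Introduction}
This paper studies how much a subgradient algorithm can gain from its learning rates.
To minimize a sum of convex functions $f_i$, the parallel subgradient algorithm computes subgradients $g_{k,i}\in\partial f_i(x_k)$ independently.
In the unconstrained case, it then sets
\begin{align}
x_{k+1}:=x_k-\sum_i\lambda_{k,i}g_{k,i},\qquad\lambda_{k,i}\ge0.\label{eq:intro}
\end{align}
The classical choice is one predetermined rate for all $i$, which gives accuracy $\eps$ in $O(\eps^{-2})$ iterations.
The incremental algorithm \cite{ism}, which applies the same steps one after another, has the same guarantee.

Hishinuma and Iiduka \cite{hi} replaced the predetermined rate by an interval, called a \emph{step-range}, from which each summand selects $\lambda_{k,i}$ by its own line search.
They proved convergence under conditions that make the ratio of the endpoints tend to one, and they reported speed-ups in learning support vector machines.
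Their rate analysis covers only singleton step-ranges.
It therefore leaves open the question that motivates their proposal: can learning rates chosen by the individual summands make the algorithm provably faster?

Most earlier work concerns a single learning rate per iteration.
For general Lipschitz functions in high dimensions, the order $\eps^{-2}$ cannot be improved \cite{ny}, even by exact line searches \cite{dt}.
For general smooth convex functions, the silver schedule \cite{silver} has error $O(n^{-\log_2(1+\sqrt2)})\approx O(n^{-1.272})$ after $n$ iterations.
References~\cite{yl,jh} show that this exponent is optimal for predetermined rates, and Reference~\cite{adaptive} raises it to $1.275$ with adaptive ones.
Acceleration of Nesterov's order by learning rates alone is known for quadratic functions \cite{young} and, with random rates, for separable strongly convex functions \cite{random}.

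For losses of linear predictors, momentum, smoothing, and primal--dual methods have errors $O(n^{-2})$ in the smooth case and $O(n^{-1})$ in the Lipschitz case \cite{n83,n05,cp}.
However, these methods are not of the form \eqref{eq:intro}.
They let a training example keep moving the iterate after its hinge loss has vanished, or after its residual has changed sign.
In \eqref{eq:intro}, an example can push only in its present descent direction, and it can do nothing while its subgradient is zero.
This sign restriction is the main difficulty.
It is absent for strictly monotone losses, such as the logistic loss.

We show that acceleration is compatible with this restriction for every convex loss of a linear predictor whose subgradients are bounded or H\"older continuous.
The table summarizes the results for Lipschitz losses.
\begin{center}
\begin{tabular}{lll}
\toprule
Learning rates & Iterations & \\
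\midrule
Any rates of bounded ratio, in $\real^2$ & $\Omega(\eps^{-2})$ & Theorem~\ref{thm:narrow}\\
The proposed line search & $O(\eps^{-1}\log\eps^{-1})$ & Theorem~\ref{thm:main}\\
The best rates for the given problem & $\Theta(\eps^{-2/3})$ & Theorem~\ref{thm:best}\\
\bottomrule
\end{tabular}
\end{center}
The middle row is the main result.
Its orders of convergence are those of \cite{n83,n05}, up to a logarithm.
What is new is that they are attained by the iteration \eqref{eq:intro}, with line searches that exchange nothing but the iterate.
The first row shows that the step-ranges covered by the convergence theorem of \cite{hi} are too narrow for any such improvement.

The construction uses several known ideas.
The line search is a linearized multiplier update with the extrapolation of \cite{cp} and a nonquadratic penalty in the tradition of \cite[Chapter~5]{bertsekas}.
As in \cite{lz}, each multiplier is a derivative at a lagging point.
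The energy estimate is related to the monotonicity of residuals in \cite{hy}, and it uses the stability of the curvature of exponential functions, as in \cite{bach}.
Truncated losses appear in \cite{ad}, the passage to the last iterate follows \cite{sz}, and restarting is standard \cite{ra}.
The new step is to use a hyperbolic cosine penalty to keep the lag of \emph{every} summand small, rather than only the mean square of the lags.
This is what makes all the learning rates nonnegative.

Section~\ref{sec:prelim} formulates the problem.
Section~\ref{sec:method} presents the line search and its fundamental properties.
Section~\ref{sec:analys} proves the convergence rates.
Section~\ref{sec:limits} establishes the two limits, and Section~\ref{sec:conclu} gives conclusions.

\section{Mathematical Preliminaries}\label{sec:prelim}
We work in $\real^N$ with the Euclidean inner product and norm.
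The metric projection $P_C$ onto a nonempty, closed convex set $C$ satisfies
\begin{align}
\ip{x-P_C(x),u-P_C(x)}\le0\qquad(x\in\real^N,\ u\in C).\label{eq:proj}
\end{align}
If $h$ is convex and $\nabla h$ is $L$-Lipschitz continuous, then for all $x$ and $u$ \cite[Theorem~2.1.5]{nbook},
\begin{align}
\begin{split}
&0\le h(u)-h(x)-\ip{\nabla h(x),u-x}\le\tfrac L2\norm{u-x}^2,\\
&\norm{\nabla h(u)-\nabla h(x)}^2\le L\ip{\nabla h(u)-\nabla h(x),u-x}.
\end{split}\label{eq:smooth}
\end{align}
We also use $\cosh t\ge1+t^2/2$ and $\cosh(t+u)\le\exp(|u|)\cosh t$.
In all the theorems, $O(\cdot)$ hides only absolute constants.

\subsection{Main Problem}
Let $C\subset\real^N$ be nonempty, closed, and convex, and let $a_1,\ldots,a_K$ be unit vectors.
We consider the problem
\begin{align}
\text{minimize }f(x):=\sum_{i=0}^Kf_i(x)\ \text{ subject to }x\in C,\label{eq:main}
\end{align}
where $f_i(x):=\phi_i(\ip{a_i,x})$ for $i=1,\ldots,K$.
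The regularizer $f_0:\real^N\to\real$, which may be zero, is convex and has an $L_0$-Lipschitz continuous gradient.
Sums over $i$ without limits run over $1,\ldots,K$ from now on.
We assume the following throughout.

\begin{assum}[Regularity of the Losses]\label{assum:loss}
Each $\phi_i:\real\to[0,\infty)$ is convex.
There are $\nu\in[0,1]$ and $H_i>0$ such that
\begin{align*}
|d-d'|\le H_i|t-t'|^\nu\qquad(d\in\partial\phi_i(t),\ d'\in\partial\phi_i(t')),
\end{align*}
where $0^0:=1$.
We put $H:=\sum_iH_i$.
\end{assum}
\begin{assum}[Solvability]
The set $X^\star:=\argmin_{x\in C}f(x)$ is nonempty.
We denote the optimal value by $f^\star$.
\end{assum}

The case $\nu=1$ is that of smooth losses.
The case $\nu=0$ covers all Lipschitz losses.
In that case, $\phi_i$ is $H_i$-Lipschitz continuous, because a convex function that is bounded below has arbitrarily small subgradients.
For an empirical risk, $H$ is the average of the constants of the examples, so it does not grow with $K$.

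\section{Proposed Algorithm and its Fundamental Properties}\label{sec:method}
\subsection{Parallel Subgradient Algorithm}
We use the form of the algorithm given in Algorithm~\ref{alg:psm}.
\begin{algorithm}
\caption{Parallel Subgradient Algorithm}\label{alg:psm}
\begin{algorithmic}[1]
\Require{$x_1\in C$.}
\For{$k=1,2,\ldots$}
\ForAll{$i\in\{0,1,\ldots,K\}$}\Comment{In parallel}
\State{Take any $g_{k,i}\in\partial f_i(x_k)$ and choose $\lambda_{k,i}\ge0$.}
\EndFor
\State{$x_{k+1}:=P_C\bigl(x_k-\sum_{i=0}^K\lambda_{k,i}g_{k,i}\bigr)$.}
\EndFor
\end{algorithmic}
\end{algorithm}

For $C=\real^N$, this is \cite[Algorithm~2]{hi} with the averaging factor absorbed into the rates, except that we allow a rate to be zero.
When there is a constraint, we project once, after the summation.
For $i\ge1$, we can write $g_{k,i}=d_{k,i}a_i$ with $d_{k,i}\in\partial\phi_i(\ip{a_i,x_k})$.

\subsection{Line Search Algorithm}
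The run is divided into \emph{stages}.
Each stage begins at the last iterate of the previous one, which we rename $x_1$.
A stage is specified by its length $n\in\nat$ and two numbers $R,\Delta>0$.
They determine the constants
\begin{gather*}
s:=\frac{16R}{n},\qquad W:=s(1+\ln n),\qquad\delta:=\frac{4R^2}{\Delta n(n+1)},\qquad\lambda_k:=k\delta,\\
\omega_i:=H_i(2W)^\nu,\qquad L_i:=\frac{2\omega_i}{W},\qquad L:=\sum_iL_i,\qquad\zeta:=LW^2=H(2W)^{1+\nu}
\end{gather*}
and the functions
\begin{gather*}
\psi(t):=\frac{s^2}{32L}\Bigl(\cosh\frac ts-1\Bigr),\\
\tilde\phi_i(t):=\max\{\phi_i(t),\ \inf\phi_i+2W\omega_i\},\qquad
h_i(z):=\frac1{2W}\int_{z-W}^{z+W}\tilde\phi_i(t)\,dt.
\end{gather*}
Thus, $h_i'(z)=(\tilde\phi_i(z+W)-\tilde\phi_i(z-W))/(2W)$ is a difference quotient of the truncated loss.

At the beginning of a stage, we set $x_0:=x_1$ and $z_{0,i}:=\ip{a_i,x_1}$.
The regularizer uses $\lambda_{k,0}:=\lambda_k$.
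Every other summand uses Algorithm~\ref{alg:ls}, for which it stores only $z_{k-1,i}$ and $\ip{a_i,x_{k-1}}$.

\begin{algorithm}
\caption{Line Search for Summand $i$ at Iteration $k\in\{1,\ldots,n\}$}\label{alg:ls}
\begin{algorithmic}[1]
\State{$t_{k,i}:=2\ip{a_i,x_k}-\ip{a_i,x_{k-1}}$.}
\State{Find $z_{k,i}\in\real$ with $\lambda_{k-1}\bigl(h_i'(z_{k,i})-h_i'(z_{k-1,i})\bigr)=L_i\psi'(t_{k,i}-z_{k,i})$.}\label{step:root}
\State{$\lambda_{k,i}:=\lambda_kh_i'(z_{k,i})/d_{k,i}$ if $d_{k,i}\ne0$, and $\lambda_{k,i}:=0$ otherwise.}
\end{algorithmic}
\end{algorithm}

The left side of the equation in Step~\ref{step:root} is continuous and nondecreasing in $z_{k,i}$, while the right side decreases strictly from $+\infty$ to $-\infty$.
Hence, there is exactly one root.
As with an exact line search, we assume that this scalar equation is solved exactly.
It is not yet clear that $\lambda_{k,i}\ge0$.
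Part (iii) of the next lemma reduces this to a bound on the lag $|\ip{a_i,x_k}-z_{k,i}|$.

\begin{lem}[Properties of the Modified Losses]\label{lem:loss}
For $i=1,\ldots,K$, the following hold.
\begin{enumerate}
\item[(i)] $h_i$ is convex, and $h_i'$ is $L_i$-Lipschitz continuous.
\item[(ii)] $\phi_i\le h_i\le\phi_i+\frac32L_iW^2$.
\item[(iii)] If $h_i'(z)\ne0$ and $|t-z|\le W$, then $d\,h_i'(z)>0$ for every $d\in\partial\phi_i(t)$.
\end{enumerate}
\end{lem}
\begin{proof}
We omit $i$ and put $I:=[z-W,z+W]$.
The subgradients of $\phi$ on $I$ form a set $S$ of diameter at most $\omega$.
We claim that those of $\tilde\phi$ on $I$ form a set of diameter at most $3\omega$.
This is clear if $\phi>\inf\phi+2W\omega$ on $I$.
Otherwise, take $t\in I$ with $\phi(t)\le\inf\phi+2W\omega$.
Every subgradient at $t$ has modulus at most $2\omega$, since otherwise a move of length $2W$ downhill would lead below $\inf\phi$.
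Hence, $S\subset[-3\omega,3\omega]$.
The subgradients of $\tilde\phi$ on $I$ lie in the convex hull of $S\cup\{0\}$, and the claim follows.

The claim gives $0\le h''\le3\omega/(2W)$ almost everywhere, which proves (i).
It also gives
\begin{align*}
0\le h(z)-\tilde\phi(z)=\frac1{2W}\int_0^W\bigl(\tilde\phi(z+u)+\tilde\phi(z-u)-2\tilde\phi(z)\bigr)\,du\le\frac34W\omega.
\end{align*}
Since $0\le\tilde\phi-\phi\le2W\omega$ and $3W\omega=\frac32L_iW^2$, we obtain (ii).

If $I$ contains a minimizer of $\phi$, then $S\subset[-\omega,\omega]$, so $\tilde\phi$ is constant on $I$ and $h'(z)=0$.
If it does not, then all elements of $S$ have the same strict sign, and $\tilde\phi$ is monotone on $I$ in the corresponding direction.
This proves (iii).
\end{proof}

\subsection{Fundamental Properties}
Lemmas~\ref{lem:energy}--\ref{lem:stage} concern one stage that satisfies the following conditions.
\begin{assum}[Stage Parameters]\label{assum:stage}
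\begin{align*}
f(x_1)-f^\star\le\Delta,\qquad\dist(x_1,X^\star)\le R,\qquad\zeta\le\frac{\Delta}{20},\qquad n\ge\frac{150L_0R^2}{\Delta}.
\end{align*}
\end{assum}
These conditions and the definitions imply that
\begin{align}
\delta\Delta\le\frac{s^2}{64},\qquad\delta L\le\frac1{1280},\qquad\lambda_nL_0\le\frac1{36},\qquad Ls^2(1+\ln n)\le\zeta.\label{eq:const}
\end{align}
Let $F(x):=f_0(x)+\sum_ih_i(\ip{a_i,x})$.
Lemma~\ref{lem:loss}(ii) gives
\begin{align}
f\le F\le f+\tfrac32\zeta.\label{eq:approx}
\end{align}

We first study the recursion
\begin{align}
x_{k+1}:=P_C(x_k-\lambda_kG_k),\qquad G_k:=\nabla f_0(x_k)+\sum_ih_i'(z_{k,i})a_i,\label{eq:rec}
\end{align}
in which $z_{k,i}$ is defined by Step~\ref{step:root}.
Lemma~\ref{lem:sign} will show that it coincides with Algorithm~\ref{alg:psm}.
Put
\begin{gather*}
v_k:=x_{k+1}-x_k,\qquad e_{k,i}:=t_{k,i}-z_{k,i},\qquad p_{k,i}:=\ip{a_i,x_{k+1}}-z_{k,i},\\
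q_{k,i}:=h_i'(z_{k,i})-h_i'(z_{k-1,i}),\qquad E_k:=\tfrac12\norm{v_k}^2+\sum_iL_i\psi(p_{k,i}).
\end{gather*}
Then $v_0=0$ and $p_{0,i}=0$.
Since $\lambda_0=0$, we also have $z_{1,i}=z_{0,i}$ and $e_{1,i}=q_{1,i}=0$.
For $k\ge1$, the definitions give
\begin{align}
\lambda_{k-1}q_{k,i}&=L_i\psi'(e_{k,i}),\label{eq:root}\\
p_{k,i}&=e_{k,i}+\ip{a_i,v_k-v_{k-1}},\label{eq:pe}
\end{align}
and $e_{k,i}+(z_{k,i}-z_{k-1,i})=p_{k-1,i}+\ip{a_i,v_{k-1}}$.
By \eqref{eq:root} and the monotonicity of $h_i'$, the two terms on the left of the last identity cannot have opposite signs.
Therefore,
\begin{align}
|e_{k,i}|+|z_{k,i}-z_{k-1,i}|\le|p_{k-1,i}|+\norm{v_{k-1}}.\label{eq:split}
\end{align}
Finally, $G_k$ is the gradient of the affine function
\begin{align*}
\ell_k(x):=f_0(x_k)+\ip{\nabla f_0(x_k),x-x_k}+\sum_i\bigl(h_i(z_{k,i})+h_i'(z_{k,i})(\ip{a_i,x}-z_{k,i})\bigr).
\end{align*}
We have $\ell_0(x_1)=F(x_1)$ and, by \eqref{eq:smooth},
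\begin{align}
\ell_k\le F,\qquad F(x_{k+1})\le\ell_k(x_{k+1})+\frac{L_0}2\norm{v_k}^2+\frac12\sum_iL_ip_{k,i}^2.\label{eq:model}
\end{align}

The next lemma is the core of the analysis.
It shows that the steps stay short while $\lambda_k$ grows, so the contributions of the summands nearly cancel.

\begin{lem}[Energy Bound]\label{lem:energy}
For $k=0,1,\ldots,n$, we have $E_k\le s^2/32$.
In particular,
\begin{align}
\norm{v_k}\le\frac s4,\qquad\sum_iL_i\cosh\frac{p_{k,i}}s\le2L,\qquad\sum_iL_ip_{k,i}^2\le2Ls^2.\label{eq:inv}
\end{align}
\end{lem}
\begin{proof}
The bounds \eqref{eq:inv} follow from $E_k\le s^2/32$ and the definition of $\psi$.
We have $E_0=0$.
Fix $k\in\{1,\ldots,n\}$ and suppose that the assertion holds for all smaller indices.

\emph{Step 1: consequences of the projection.}
Put
\begin{align*}
b: =\lambda_{k-1}(\nabla f_0(x_k)-\nabla f_0(x_{k-1})),\qquad w:=\sum_iL_i\psi'(e_{k,i})a_i.
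\end{align*}
Then $\lambda_{k-1}(G_k-G_{k-1})=b+w$ by \eqref{eq:root}.
From \eqref{eq:smooth} and \eqref{eq:const}, we have $\norm b^2\le\ip{b,v_{k-1}}$, and hence
\begin{align}
\norm{v_{k-1}-b}\le\norm{v_{k-1}},\qquad-\ip{b,v_k}\le\tfrac14\norm{v_k-v_{k-1}}^2.\label{eq:b}
\end{align}
Apply \eqref{eq:proj} to iteration $k$ with $u=x_k$, and to iteration $k-1$ with $u=x_{k+1}$.
This gives
\begin{align}
\norm{v_k}^2\le-\lambda_k\ip{G_k,v_k},\qquad-\lambda_{k-1}\ip{G_k,v_k}\le\ip{v_{k-1}-b-w,v_k}.\label{eq:two}
\end{align}
For $k=1$, both sides of the second inequality are zero.

\emph{Step 2: rough bounds.}
Inequality \eqref{eq:split} gives $|e_{k,i}|\le|p_{k-1,i}|+s/4$.
Thus,
\begin{align*}
\norm w\le\frac s{32L}\sum_iL_i\cosh\frac{e_{k,i}}s\le\frac{s}{16}\exp(1/4)\le\frac s8.
\end{align*}
For $k\ge2$, inequalities \eqref{eq:b} and \eqref{eq:two} now yield
\begin{align}
\norm{v_k}\le\frac k{k-1}\Bigl(\frac s4+\frac s8\Bigr)\le\frac{3s}4.\label{eq:rough}
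\end{align}
For $k=1$, we have $G_1=\nabla F(x_1)$ and $\delta(L+L_0)\le1$.
Hence, \eqref{eq:smooth}, \eqref{eq:two}, and \eqref{eq:approx} give $\norm{v_1}^2\le2\delta(F(x_1)-F(x_2))\le4\delta\Delta\le s^2/16$.
So $\norm{v_k}\le3s/4$ in this case too.

Let $\xi_i$ be any point of the closed interval between $e_{k,i}$ and $p_{k,i}$.
By \eqref{eq:pe}, $|\xi_i|\le|p_{k-1,i}|+5s/4$, so $\sum_iL_i\cosh(\xi_i/s)\le2L\exp(5/4)\le8L$.
It follows that
\begin{align}
\sum_iL_i\psi''(\xi_i)\le\frac14,\qquad\sum_iL_ip_{k,i}^2\le14Ls^2.\label{eq:curv}
\end{align}

\emph{Step 3: the change of energy.}
Bound $\psi(p_{k,i})$ from above by Taylor's formula at $e_{k,i}$, and bound $\psi(p_{k-1,i})$ from below by the tangent at $e_{k,i}$.
By \eqref{eq:pe} and \eqref{eq:curv},
\begin{align*}
\sum_iL_i(\psi(p_{k,i})-\psi(p_{k-1,i}))\le\sum_iL_i\psi'(e_{k,i})(p_{k,i}-p_{k-1,i})+\tfrac18\norm{v_k-v_{k-1}}^2.
\end{align*}
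Here $p_{k,i}-p_{k-1,i}=\ip{a_i,v_k}-(z_{k,i}-z_{k-1,i})$, and $q_{k,i}(z_{k,i}-z_{k-1,i})\ge q_{k,i}^2/L_i$ by \eqref{eq:smooth}.
In view of \eqref{eq:root}, the right side is therefore at most
\begin{align*}
\ip{w,v_k}-\lambda_{k-1}\sum_i\frac{q_{k,i}^2}{L_i}+\tfrac18\norm{v_k-v_{k-1}}^2.
\end{align*}
On the other hand, \eqref{eq:two} and $\lambda_k=\lambda_{k-1}+\delta$ give $\ip{v_k-v_{k-1},v_k}\le-\ip{b+w+\delta G_k,v_k}$.
Together with \eqref{eq:b}, this implies
\begin{align*}
\tfrac12\norm{v_k}^2-\tfrac12\norm{v_{k-1}}^2\le-\ip{w,v_k}-\delta\ip{G_k,v_k}-\tfrac14\norm{v_k-v_{k-1}}^2.
\end{align*}
Adding the two estimates, we obtain
\begin{align}
E_k-E_{k-1}\le-\delta\ip{G_k,v_k}-\delta(k-1)\sum_i\frac{q_{k,i}^2}{L_i}.\label{eq:dE}
\end{align}

The tangent of $h_i$ at $z_{k,i}$ minus its tangent at $z_{k-1,i}$ has slope $q_{k,i}$ and is nonpositive at $z_{k-1,i}$.
Its value at $\ip{a_i,x_k}$ is thus at most $q_{k,i}p_{k-1,i}$.
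Using \eqref{eq:smooth} for $f_0$, we find that
\begin{align}
\ell_k(x_{k+1})-\ell_{k-1}(x_k)\le\ip{G_k,v_k}+\frac{L_0}2\norm{v_{k-1}}^2+\sum_iq_{k,i}p_{k-1,i}.\label{eq:dl}
\end{align}
The quantity $r_k:=\sum_i(q_{k,i}p_{k-1,i}-(k-1)q_{k,i}^2/L_i)$ is zero for $k=1$.
For $k\ge2$, completing the square gives
\begin{align*}
r_k\le\sum_i\frac{L_ip_{k-1,i}^2}{4(k-1)}\le\frac{Ls^2}{2(k-1)}.
\end{align*}
By \eqref{eq:dE} and \eqref{eq:dl},
\begin{align}
E_k+\delta\ell_k(x_{k+1})\le E_{k-1}+\delta\ell_{k-1}(x_k)+\frac{\delta L_0}2\norm{v_{k-1}}^2+\delta r_k.\label{eq:lyap}
\end{align}

\emph{Step 4: closing the induction.}
Steps 1--3 apply to every index from $1$ to $k$, so we may sum \eqref{eq:lyap}.
From \eqref{eq:approx}, \eqref{eq:model}, and \eqref{eq:curv}, we have
\begin{align*}
\ell_0(x_1)\le f^\star+\Delta+\tfrac32\zeta,\qquad\ell_k(x_{k+1})\ge f^\star-\frac{L_0}2\norm{v_k}^2-7Ls^2.
\end{align*}
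Consequently, \eqref{eq:const} and \eqref{eq:rough} give
\begin{align*}
E_k&\le\delta\Bigl(\Delta+\tfrac32\zeta+7Ls^2+\tfrac12Ls^2(1+\ln n)\Bigr)+\frac{\delta L_0}2\sum_{j=1}^k\norm{v_j}^2\\
&\le\delta(\Delta+9\zeta)+\frac1{72}\cdot\frac{9s^2}{16}\le\frac{3s^2}{128}+\frac{s^2}{128}=\frac{s^2}{32}.\qedhere
\end{align*}
\end{proof}

A summand with small $L_i$ contributes little to the energy, so its lag needs a separate argument.

\begin{lem}[Nonnegativity of the Learning Rates]\label{lem:sign}
For all $k\le n$ and $i\ge1$, we have $|\ip{a_i,x_k}-z_{k,i}|\le W$.
For every choice of subgradients, Algorithm~\ref{alg:ls} returns $\lambda_{k,i}\ge0$, and Algorithm~\ref{alg:psm} generates the sequence \eqref{eq:rec}.
\end{lem}
\begin{proof}
We show by induction that $|e_{k,i}|\le s\ln(n+1)$.
This holds for $k=1$, and it suffices to consider $k\ge2$ with $|e_{k,i}|>|e_{k-1,i}|$.
From \eqref{eq:pe}, \eqref{eq:split}, and \eqref{eq:inv},
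\begin{align*}
|e_{k,i}|+|z_{k,i}-z_{k-1,i}|\le|e_{k-1,i}|+\tfrac34s.
\end{align*}
Hence, $|z_{k,i}-z_{k-1,i}|\le3s/4$ and $|q_{k,i}|\le3sL_i/4$.
Equation \eqref{eq:root} then gives
\begin{align*}
\sinh(|e_{k,i}|/s)\le24L\lambda_{k-1}\le n/2.
\end{align*}
Since $\exp(t)\le1+2\sinh t$ for $t\ge0$, the induction is complete.

It follows that $|\ip{a_i,x_k}-z_{k,i}|\le|e_{k,i}|+\norm{v_{k-1}}\le s\ln(n+1)+s/4\le W$.
By Lemma~\ref{lem:loss}(iii), either $h_i'(z_{k,i})=0$, or $d_{k,i}$ is nonzero and has the sign of $h_i'(z_{k,i})$.
In both cases, $\lambda_{k,i}\ge0$ and $\lambda_{k,i}g_{k,i}=\lambda_kh_i'(z_{k,i})a_i$.
Thus, the two sequences agree, by induction on $k$.
\end{proof}

For the hinge loss and the absolute error, $|d_{k,i}|$ equals the Lipschitz constant of $\phi_i$ whenever $h_i'(z_{k,i})\ne0$.
For these losses, the line search therefore always selects a rate from the predetermined step-range $[0,\lambda_k]$.

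\section{Convergence Analysis}\label{sec:analys}
\subsection{Acceleration Theorem}
We first show that a stage halves the error bound at its last iterate.

\begin{lem}[Progress of One Stage]\label{lem:stage}
We have
\begin{align*}
f(x_{n+1})-f^\star\le\frac\Delta2,\qquad\dist(x_{n+1},X^\star)^2\le\dist(x_1,X^\star)^2+\frac{10R^2\zeta}\Delta.
\end{align*}
\end{lem}
\begin{proof}
Let $u\in C$.
From \eqref{eq:proj}, \eqref{eq:model}, \eqref{eq:inv}, and $\lambda_kL_0\le1$, we have
\begin{align}
\norm{x_{k+1}-u}^2&\le\norm{x_k-u}^2-\norm{v_k}^2+2\lambda_k(\ell_k(u)-\ell_k(x_{k+1}))\nonumber\\
&\le\norm{x_k-u}^2+2\lambda_k(F(u)-F(x_{k+1})+Ls^2).\label{eq:basic}
\end{align}
Put $\Lambda_k:=\sum_{j=k}^n\lambda_j$ and $A_k:=\Lambda_k^{-1}\sum_{j=k}^n\lambda_jF(x_{j+1})$.
Then $\Lambda_1=2R^2/\Delta$.
Let $x^\star$ be the point of $X^\star$ nearest to $x_1$, and sum \eqref{eq:basic} with $u=x^\star$.
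Since $F(x^\star)-F(x_{k+1})+Ls^2\le\frac52\zeta$, we obtain the second assertion.
The same sum gives
\begin{align*}
A_1\le F(x^\star)+Ls^2+\Delta/4.
\end{align*}
Next, let $k<n$ and sum \eqref{eq:basic} over the indices $k+1,\ldots,n$ with $u=x_{k+1}$.
This gives $A_{k+1}\le F(x_{k+1})+Ls^2$, and so
\begin{align*}
\Lambda_kA_k=\lambda_kF(x_{k+1})+\Lambda_{k+1}A_{k+1}\ge\Lambda_kA_{k+1}-\lambda_kLs^2.
\end{align*}
Since $\lambda_k/\Lambda_k\le1/(n-k+1)$, we get $F(x_{n+1})=A_n\le A_1+Ls^2\ln n$.
By \eqref{eq:const} and \eqref{eq:approx}, $f(x_{n+1})-f^\star\le\Delta/4+\frac52\zeta\le\Delta/2$.
\end{proof}

From now on, $x_1$ is the initial point of the whole run.
Let $\Delta_0\ge f(x_1)-f^\star$, let $\eps\in(0,\Delta_0)$, and put $J:=\lceil\log_2(\Delta_0/\eps)\rceil$.
We run $J$ stages, labeled $j=J,J-1,\ldots,1$ in this order, and stage $j$ uses $\Delta:=2^j\eps$.
To count iterations, we use the following elementary fact.
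For $A>0$, the least $n\in\nat$ with $n\ge A(1+\ln n)$ is $O(1+A\ln(2+A))$, and every larger $n$ also satisfies this inequality.

\begin{thm}[Main Theorem]\label{thm:main}
Let $R_0>0$ satisfy $R_0\ge\dist(x_1,X^\star)$, and put $\kappa:=R_0(H/\eps)^{1/(1+\nu)}$.
In stage $j$, take $R:=2R_0$ and the least $n\in\nat$ such that
\begin{align*}
n\ge2560\cdot2^{-j/4}\kappa(1+\ln n),\qquad n\ge150L_0R^2/\Delta.
\end{align*}
Then Algorithm~\ref{alg:psm} with the line search of Algorithm~\ref{alg:ls} uses only nonnegative learning rates, for every choice of subgradients.
Its last iterate $x$ satisfies $f(x)-f^\star\le\eps$, and the total number of iterations is
\begin{align*}
O\Bigl(\kappa\ln(2+\kappa)+\frac{L_0R_0^2}\eps+J\Bigr).
\end{align*}
\end{thm}
\begin{proof}
In stage $j$, we have $2W=64R_0(1+\ln n)/n\le2^{j/4}R_0/(40\kappa)$.
Hence, $\zeta\le2^{j/2}\eps/40=2^{-j/2}\Delta/40$, and the last two conditions of Assumption~\ref{assum:stage} hold.

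The first two conditions follow by induction over the stages.
Indeed, by Lemma~\ref{lem:stage}, stage $j$ ends with error at most $2^{j-1}\eps$, and it increases the squared distance to $X^\star$ by at most $2^{-j/2}R_0^2$.
Since $\sum_{j\ge1}2^{-j/2}<3$, every stage starts within distance $2R_0$ of $X^\star$.

Lemmas~\ref{lem:sign} and \ref{lem:stage} now give the assertions about the learning rates and the error.
Stage $j$ has length $O(1+2^{-j/4}\kappa\ln(2+\kappa)+2^{-j}L_0R_0^2/\eps)$.
Summing over $j$ finishes the proof.
\end{proof}

For Lipschitz losses, $\kappa=HR_0/\eps$, and for smooth losses, $\kappa=R_0\sqrt{H/\eps}$.
Neither $N$ nor $K$ appears in the bound.

\subsection{Convergence Rates under a Growth Condition}
The rate analysis of \cite{hi} assumes quadratic growth.
We use the form
\begin{align}
f(x)-f^\star\ge\mu\dist(x,X^\star)^2\qquad(x\in C),\label{eq:growth}
\end{align}
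where $\mu>0$.

\begin{thm}[Rates under Quadratic Growth]\label{thm:growth}
Assume \eqref{eq:growth}.
In each stage, take $R:=\sqrt{\Delta/\mu}$ and the least $n$ satisfying the last two conditions of Assumption~\ref{assum:stage}.
Then all learning rates are nonnegative, and the last iterate has error at most $\eps$.
The total number of iterations is
\begin{align*}
&O\bigl(\kappa\ln(2+\kappa)+(1+L_0/\mu)J\bigr)&&\text{with }\kappa:=H/\sqrt{\mu\eps},&&\text{if }\nu=0,\\
&O\bigl((\kappa\ln(2+\kappa)+1+L_0/\mu)J\bigr)&&\text{with }\kappa:=\sqrt{H/\mu},&&\text{if }\nu=1.
\end{align*}
\end{thm}
\begin{proof}
By \eqref{eq:growth}, the first condition of Assumption~\ref{assum:stage} implies the second.
Thus, Lemmas~\ref{lem:sign} and \ref{lem:stage} apply to all the stages in turn.
The third condition reads $n\ge32R(20H/\Delta)^{1/(1+\nu)}(1+\ln n)$.
The coefficient of $1+\ln n$ is $O(2^{-j/2}\kappa)$ if $\nu=0$, and $O(\kappa)$ if $\nu=1$.
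The fourth condition reads $n\ge150L_0/\mu$.
Summing the lengths of the stages gives the bounds.
\end{proof}

As an application, take the learning task of \cite{pegasos,hi}.
Given $c>0$ and examples $(u_i,y_i)$ with $u_i\in\real^N\setminus\{0\}$ and $y_i\in\{\pm1\}$, the task is to
\begin{align*}
\text{minimize }\frac1c\norm x^2+\frac1K\sum_i\max\{0,1-y_i\ip{u_i,x}\}\ \text{ subject to }\norm x\le\sqrt c.
\end{align*}
Let $f_0$ be the first term, and start from $x_1:=0$.
We can then take $\nu=0$, $H=K^{-1}\sum_i\norm{u_i}$, $\mu=1/c$, $L_0=2/c$, and $\Delta_0=1$.
All of these are read off from the data, so nothing needs to be tuned.
Up to logarithmic terms, Theorem~\ref{thm:growth} gives $H\sqrt{c/\eps}$ iterations.
The guarantee for Pegasos \cite{pegasos} is of order $1/\eps$, whether each iteration uses one example or all of them.

\section{Limits of Learning Rate Adjustments}\label{sec:limits}
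In this section, $C=\real^N$ and $\nu=0$, and there is no summand $f_0$.
The learning rates may be chosen with complete knowledge of the problem.
We write $t_+:=\max\{t,0\}$.

\subsection{Step-Ranges of Bounded Ratio}
Planar ravines are classical obstacles for particular learning rate rules \cite{wolfe,goffin}.
The next example adds two outer walls that undo the progress of every long step, so it applies to all rules at once.

\begin{thm}[No Acceleration within Narrow Step-Ranges]\label{thm:narrow}
Let $n\in\nat$ and $1\le\rho\le n$.
There are a problem with $N=2$, $K=4$, and $H\le5$, a point $x_1$ with $\dist(x_1,X^\star)=1$, and a fixed selection of subgradients with the following property.
If $\max_i\lambda_{k,i}\le\rho\min_i\lambda_{k,i}$ for all $k$, then Algorithm~\ref{alg:psm} satisfies
\begin{align*}
f(x_k)-f^\star\ge\frac1{7\rho^{3/2}\sqrt n}\qquad(k=1,\ldots,n+1).
\end{align*}
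\end{thm}
\begin{proof}
Put $\beta:=1/(4\sqrt{\rho n})$, $\gamma:=\beta/\rho$, and $\theta:=3\rho\beta\le3/4$.
For $x=(u,v)$, define
\begin{align*}
f_1:=|u|,\qquad f_2:=\gamma|v|,\qquad f_3:=(u-\theta v)_+,\qquad f_4:=(-u-\theta v)_+.
\end{align*}
The origin is the only minimizer, $f^\star=0$, and $H=2+2\gamma+2\sqrt{1+\theta^2}\le5$.
Select the subgradient $(1,0)$ of $f_1$ when $u=0$; the other selections are arbitrary.
Let $x_1:=(0,1)$ and $V(x):=v+\beta|u|$.

Consider an iterate $x=(u,v)$ with $V(x)>0$.
Let $D=(D_u,D_v):=\sum_i\lambda_{k,i}g_{k,i}$, where all four rates lie in $[\lambda,\rho\lambda]$ for some $\lambda\ge0$.

Suppose first that $|u|>\theta|v|$, and let $\sigma$ be the sign of $u$.
One of $f_3,f_4$ has gradient $(\sigma,-\theta)$ at $x$, and the other has gradient zero.
Since $\nabla V(x)=(\beta\sigma,1)$,
\begin{align*}
\ip{\nabla V(x),D}\le(2\rho\beta+\rho\gamma-\theta)\lambda\le0.
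\end{align*}
The convexity of $V$ gives $V(x-D)\ge V(x)$.

Suppose next that $|u|\le\theta|v|$.
Then $v>0$, because $V(x)>0$ and $\beta\theta<1$.
The first coordinates of $g_{k,3}$ and $g_{k,4}$ are zero or have the same sign as that of $g_{k,1}$, and their second coordinates are nonpositive.
Hence, $|D_u|\ge\lambda$ and $D_v\le\rho\gamma\lambda=\beta\lambda$.
It follows that
\begin{align*}
V(x-D)\ge v-\beta\lambda+\beta(\lambda-|u|)=V(x)-2\beta|u|\ge(1-2\beta\theta)V(x).
\end{align*}

Since $2\beta\theta=3/(8n)$, we have $V(x_k)\ge5/8$ for $k\le n+1$.
The inequality $f\ge\gamma V$ finishes the proof.
\end{proof}

The step-ranges of \cite[Assumption~3]{hi} have a bounded ratio, so no line search within them improves the worst-case order $n^{-1/2}$.

The example also shows that Theorem~\ref{thm:main} cannot be extended to arbitrary convex Lipschitz summands.
Take the function $f$ above with $\rho=1$, and write it as the sum of $K$ copies of $f/K$, all with the same selection of subgradients.
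Any choice of componentwise rates then amounts to one rate for $f$, and the lower bound holds with no restriction on the ratio.

\subsection{Unrestricted Learning Rates}
The learning rates in the next theorem are obtained by solving an auxiliary problem in advance.
They describe what any line search could achieve, and they are not proposed as a method.
The exponent $2/3$ also occurs for ball oracles \cite{ball} and matrix games \cite{ks}, and the lower bound uses a chain of the kind in \cite{nbook}.

\begin{thm}[Best Possible Learning Rates]\label{thm:best}\leavevmode
\begin{enumerate}
\item[(i)] Let $\eps,R>0$ and $\dist(x_1,X^\star)\le R$.
For every choice of subgradients, there are nonnegative learning rates with which Algorithm~\ref{alg:psm} reaches error at most $\eps$ within $\min\{N,\ 1+40(HR/\eps)^{2/3}\}$ iterations.
\item[(ii)] For every $n\in\nat$, there is a problem with $N=K=n+1$, $H\le\sqrt2$, and $\dist(x_1,X^\star)\le1$ such that $f(x_k)-f^\star\ge\frac12(n+1)^{-3/2}$ for all $k\le n+1$, all learning rates, and all choices of subgradients.
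\end{enumerate}
\end{thm}
\begin{proof}
(i) Put $W:=\eps/(4H)$, $T:=R^2/\eps$, and $\tilde\phi_i:=\max\{\phi_i,\inf\phi_i+2WH_i\}$.
Let $p$ minimize $\sum_i\tilde\phi_i(\ip{a_i,x})+\norm{x-x_1}^2/(2T)$.
Then
\begin{align*}
f(p)\le f^\star+2WH+R^2/(2T)=f^\star+\eps,
\end{align*}
and $x_1-p=\sum_i\alpha_ia_i$ with $\alpha_i\in T\partial\tilde\phi_i(\ip{a_i,p})$.
Replacing $a_i$ and $\phi_i(t)$ by $-a_i$ and $\phi_i(-t)$ where necessary, we may assume that $0\le\alpha_i\le TH_i$.

Let $\alpha_i>0$.
Then no minimizer of $\phi_i$ lies within distance $W$ of $\ip{a_i,p}$, since otherwise $\tilde\phi_i$ would be constant near $\ip{a_i,p}$.
The subgradients of $\phi_i$ within that distance thus have a common strict sign, which must be that of $\alpha_i$.
By monotonicity, $d_{k,i}>0$ whenever $\ip{a_i,x_k-p}\ge-W$.
We let summand $i$ act once, at the first such $k$, with $\lambda_{k,i}:=\alpha_i/d_{k,i}$.
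All other rates are zero.

Let $I_k$ be the set of indices with $\alpha_i>0$ that have not acted before iteration $k$, and put
\begin{align*}
u_k:=x_k-p=\sum_{i\in I_k}\alpha_ia_i,\qquad U_k:=\sum_{i\in I_k}\alpha_i.
\end{align*}
Every $i\in I_{k+1}$ has $\ip{a_i,u_k}<-W$.
Hence,
\begin{align}
\ip{u_l,u_k}\le-WU_l\quad(l>k),\qquad\norm{u_k}\le\norm{u_k-u_{k+1}}\le U_k-U_{k+1}.\label{eq:obtuse}
\end{align}
Fix $U\ge W$, and suppose that at least $2m$ indices $k$ satisfy $U/2<U_k\le U$, where $m\ge2$.
At least $m$ of them have $U_k-U_{k+1}\le U/m$.
Summing $u_k$ over $m$ such indices and using \eqref{eq:obtuse}, we get
\begin{align*}
0\le\Bigl\lVert\sum u_k\Bigr\rVert^2\le\frac{U^2}m-m(m-1)\frac{WU}2.
\end{align*}
Thus, $m^3\le4U/W$.
So at most $5(U/W)^{1/3}$ indices satisfy $U/2<U_k\le U$.
Summing over $U=2^{-j}TH\ge W$ $(j=0,1,\ldots)$, we see that $U_k>W$ for at most $25(TH/W)^{1/3}\le40(HR/\eps)^{2/3}$ indices.
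Once $U_k\le W$, we have $\norm{u_k}\le W$, so all the remaining summands act and $x_{k+1}=p$.

For the bound $N$, use Carath\'eodory's theorem to rewrite $x_1-p$ as a nonnegative combination of at most $N$ of the vectors $a_i$ with $\alpha_i>0$.
Apply the same rule with the new coefficients.
Since $\sum_{i\in I_k}\alpha_i\ip{a_i,u_k}=\norm{u_k}^2\ge0$, some summand acts in every iteration until $p$ is reached.

(ii) Put $K:=n+1$ and $b:=K^{-1/2}$, and denote the coordinates of $x$ by $x^{(i)}$.
Let $x_1:=0$ and
\begin{align*}
f_1(x):=\frac1K(b-x^{(1)})_+,\qquad f_i(x):=\frac1K\Bigl(x^{(i-1)}-x^{(i)}-\frac b{2K}\Bigr)_+\quad(i=2,\ldots,K).
\end{align*}
Then $H\le\sqrt2$, and $f$ vanishes at the unit vector $(b,\ldots,b)$.
If $x$ is supported on the first $k-1$ coordinates, then $\partial f_i(x)=\{0\}$ for all $i>k$.
By induction, $x_k$ is supported on the first $k-1$ coordinates, so $x_k^{(K)}=0$ for $k\le K$.
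Dropping the positive parts and telescoping gives $f(x_k)\ge b/(2K)$.
\end{proof}

\section{Conclusions}\label{sec:conclu}
For losses of linear predictors, a line search performed separately by each summand gives the parallel subgradient algorithm the dimension-free rates of accelerated methods, up to a logarithm.
The gain requires wide step-ranges, since rates of bounded ratio cannot improve the order $n^{-1/2}$ even in the plane.

The results are worst-case guarantees in exact arithmetic.
We have not optimized the constants or tested the method numerically, and in general it needs bounds on the constants of the problem.
Two questions remain open.
One is whether a local line search can reach the order $n^{-3/2}$ of the best learning rates.
The other is whether the incremental algorithm admits a comparable dimension-free acceleration.

\end{document}
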